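\documentclass[12pt, reqno]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tmix}{t_{\operatorname{mix}}}

\title{A Short Proof of the Fang--Heeszel Cutoff Theorems for Contingency Table and Torus Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the three cutoff theorems of Fang and Heeszel.
For the Diaconis--Gangolli walk on contingency tables over $\bbZ/q\bbZ$, one elementary inequality on finite abelian groups replaces their analysis of the characteristic function and of the correlation matrix. It also removes their growth conditions on $q$.
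For any $q=q(n)\ge2$, the $1\times n$ walk has cutoff at time $\frac{n\log n}{4(1-\cos(2\pi/q))}$, and the $m\times n$ walk, with $m$ and $n$ of the same order, has cutoff at time $\frac{mn\log(mn)}{8(1-\cos(2\pi/q))}$.
We also prove their bounds for symmetric walks on $(\bbZ/q\bbZ)^n$, under their hypotheses on Fourier decay, correlations and step size. There we keep their outline and replace its one technical lemma by Poisson summation.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Basic Definitions}

Fang and Heeszel \cite{FH} located the cutoff for three families of random walks over $\bbZ_q:=\bbZ/q\bbZ$: the Diaconis--Gangolli walk on $1\times n$ tables, the same walk on $m\times n$ tables, and a class of torus walks with weakly correlated coordinates.
Most of their work goes into the upper bounds for tables.
They divide the frequencies into three ranges, treat two ranges by case analysis, and treat the third through the Schur complements of an inverse correlation matrix.

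The proof given here treats all frequencies together.
The spectrum of the $1\times n$ walk arises from that of the cycle $\bbZ_q$ by summing over differences of pairs of entries.
The spectrum of the $m\times n$ walk arises from that of the $1\times n$ walk by the same operation, with rows in place of entries.
It is therefore enough to know what this operation does to the $\ell^2$ bound on an arbitrary finite abelian group, and Lemma \ref{key} answers that question.

\begin{definition}
A $1\times n$ \emph{contingency table} over $\bbZ_q$ is a vector in $\bbZ_q^n$ with a prescribed sum.
A jump of the \emph{Diaconis--Gangolli walk} adds $\pm(1,-1)$ to a uniformly chosen pair of distinct entries, with a uniform sign.
\end{definition}

\begin{definition}
For $m,n\ge2$, an $m\times n$ \emph{contingency table} over $\bbZ_q$ is a matrix over $\bbZ_q$ with prescribed row and column sums.
A jump of the walk adds $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to a uniformly chosen $2\times2$ submatrix, with a uniform sign.
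\end{definition}

A \emph{torus walk} $(X_t)_{t\ge0}$ on $\bbZ_q^N$ jumps at rate $1$, each time adding modulo $q$ an independent copy of a symmetric random vector $Y\in\bbZ^N$.
The table walks also run at rate $1$.
After we delete the last entry, or the last row and column, they are torus walks with $N=n-1$ and $N=(m-1)(n-1)$ respectively.

By translation invariance we may take $X_0=0$. With $U$ the uniform law on $\bbZ_q^N$, put
\[
d(t):=\|\bbP(X_t\in\cdot)-U\|_{\TV},\qquad \tmix(\varepsilon):=\inf\{t\ge0: d(t)\le\varepsilon\}.
\]
The function $d$ is nonincreasing.
A sequence of walks has \emph{cutoff} at time $t_n$ if $\tmix(\varepsilon)/t_n\to1$ for every $\varepsilon\in(0,1)$.

\subsection{Notations}

Limits are taken as $n\to\infty$, and $q$, $m$ and the law of $Y$ may depend on $n$.
We write $f\ll g$ when $f/g\to0$, and $e_1,e_2,\dots$ for the standard basis vectors.
Throughout, $\varepsilon\in(0,1)$ is fixed, and
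\[
\rho:=1-\cos\frac{2\pi}{q},\qquad \gamma:=\frac{\varepsilon^{-1}-1}{5}.
\]

\subsection{Main Results}

\begin{theorem}\label{row}
Let $q=q(n)\ge2$ be arbitrary. For all large $n$, the walk on $1\times n$ tables over $\bbZ_q$ satisfies the following.
\begin{enumerate}[(a)]
\item $d(t)\le\varepsilon$ at $t=\dfrac{n}{4\rho}\log(\alpha n)$, where $\alpha:=(6/\varepsilon)^2$.
\item $\tmix(\varepsilon)\ge\dfrac{n}{4\rho}\log(\gamma(n-1))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{table}
Let $q=q(n)\ge2$ be arbitrary, and suppose that $1/\kappa\le m/n\le\kappa$ for a constant $\kappa\ge1$. Put $N=(m-1)(n-1)$. For all large $n$, the walk on $m\times n$ tables over $\bbZ_q$ satisfies the following.
\begin{enumerate}[(a)]
\item $d(t)\le\varepsilon$ at $t=\dfrac{mn}{8\rho}\log(\alpha N)$, where $\alpha:=\kappa(36/\varepsilon)^4$.
\item $\tmix(\varepsilon)\ge\dfrac{mn}{8\rho}\log(\gamma N)$.
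\end{enumerate}
\end{theorem}

These walks thus have cutoff at times $n\log(n)/(4\rho)$ and $mn\log(mn)/(8\rho)$, with windows $O(nq^2)$ and $O(mnq^2)$.

\begin{remark}
Theorems \ref{row} and \ref{table} contain Theorems 1 and 2 of \cite{FH}, including their constants.
The lower bounds in \cite{FH} are parts (b) with $2\pi^2/q^2$ in place of $\rho$, and they follow because $\rho\le2\pi^2/q^2$.
The upper bounds in \cite{FH} assert that $d(t)\le\varepsilon+o(1)$ at the times
\[
\frac{nq^2\log(\alpha_1n)}{8\pi^2}\Big(1-\frac1{3q}\Big)^{-1}\quad(q\gg n),
\qquad
\frac{mnq^2\log(\alpha_2N)}{16\pi^2}\Big(1-\frac4{3q}\Big)^{-1}\quad(q\gg mn).
\]
Here $\kappa_1\le m/n\le\kappa_2$ with $0<\kappa_1\le1\le\kappa_2$, and
\[
\alpha_1=\bigg(\frac{4+4e^{2/e}}{\log(1+4\varepsilon^2)}\bigg)^2,\qquad
\alpha_2=\bigg(\frac{\kappa_2^2\,(6+12e^{4/e}+12e^{8/e}+6e^{32/e})}{\kappa_1\log(1+4\varepsilon^2)}\bigg)^4 .
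\]
Since $\log(1+4\varepsilon^2)\le2\varepsilon$ and $e^{2/e}>2$, we have $\alpha_1\ge(6/\varepsilon)^2$ and $\alpha_2\ge\kappa(36/\varepsilon)^4$ for $\kappa=\kappa_2/\kappa_1$.
Also $\rho\ge\frac{2\pi^2}{q^2}\big(1-\frac{\pi^2}{3q^2}\big)\ge\frac{2\pi^2}{q^2}\big(1-\frac1{3q}\big)$ for $q\ge10$.
So their times are no smaller than those in parts (a).
\end{remark}

The third theorem uses the Decay and Correlation Conditions of \cite{FH}, which are stated in Section \ref{conditions}.

\begin{theorem}\label{torus}
Consider torus walks on $\bbZ_q^n$ whose increment satisfies $\|Y\|_1\le r$ and has covariance matrix $\frac{\sigma^2}{n}\Gamma$, where $\sigma>0$ and $\Gamma$ has unit diagonal. The quantities $r,\sigma,\Gamma$ may depend on $n$.
\begin{enumerate}[(a)]
\item Assume $r^2\ll q$, the Decay Condition, and the Correlation Condition with bounding function $g$. Let $\alpha:=\inf\{z\ge1: e^{3g(z)}\le1+4\varepsilon^2\}$. Then
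\[
d(t)\le\varepsilon+o(1)\qquad\text{at}\qquad t=\frac{nq^2\log(\alpha n)}{4\pi^2\sigma^2}\Big(1-\frac{r^2}{12q}\Big)^{-1}.
\]
\item Assume $\max_{i\ne j}|\Gamma_{ij}|\ll1/\log n$ and $r^2/q^2\ll1/\log n$. Then, for all large $n$,
\[
\tmix(\varepsilon)\ge\frac{nq^2}{4\pi^2\sigma^2}\log(\gamma n).
\]
\end{enumerate}
\end{theorem}

When the hypotheses of both parts hold, there is cutoff at time $nq^2\log(n)/(4\pi^2\sigma^2)$.

\begin{remark}
Theorem 3 of \cite{FH} also assumes $K:=\sup_n\|\Gamma^{-1}\|_\infty<\infty$, and has $2+K$ in place of $3$ in the definition of $\alpha$.
It follows from Theorem \ref{torus} because $K\ge(\Gamma^{-1})_{11}\ge1/\Gamma_{11}=1$.
In either version the two bounds give a window $O(nq^2/\sigma^2)$ if $r^2\log n=O(q)$.
The discussion in \cite{FH} mentions this window without that proviso; we claim it only with the proviso.
\end{remark}

\subsection{Background}

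The walk on tables goes back to Diaconis and Gangolli \cite{DG}.
Nestoridi and Nguyen \cite{NN} proved cutoff for the discrete-time walk on $n\times n$ tables over $\bbZ_q$, at time $n^2\log(n)/(4\rho)$, when $\log q\ll\sqrt{\log n}/\log\log n$.
Fang and Heeszel \cite{FH} treated the opposite range $q\gg n^2$ in continuous time.
Theorem \ref{table} covers both ranges and those between them, and Remark \ref{discrete} transfers it to discrete time.

General cutoff criteria for abelian and nilpotent groups were found recently by Blachar, Hermon and Salez \cite{BHS} and by Hermon, Huang and Salez \cite{HHS}.
They deduce cutoff from a comparison of the mixing and relaxation times, for walks with sufficiently sparse jumps.
They do not supply the explicit times above, and for tables the window bound of \cite{BHS} is larger than ours by a factor of order at least $\sqrt{\log n}$.
We do not use these criteria.

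The new ingredient here is Lemma \ref{key} and its iteration.
The closest earlier argument is that of \cite{NN}, which also passes from rows to tables and uses a count of the form $k(n-k)$.
That argument bounds every nontrivial cosine by $\cos(2\pi/q)$ and then counts frequencies, which costs powers of $q$.
Two devices in our proof are familiar from elsewhere.
Choosing a base point by averaging is standard in work on coboundary expansion \cite{LM,MW}, and the sum over supports resembles the union bound for the connectivity of a random graph \cite{ER}.

The remaining ingredients are known.
The $\ell^2$ bound is due to Diaconis and Shahshahani \cite{DS}.
Our lower bound is the second moment argument of \cite{FH}, with the same test function, arranged to cover all three theorems.
The proof of Theorem \ref{torus}(a) follows \cite{FH} in using a Taylor expansion and completing squares.
In place of their Lemma 4 it uses the fact that a Gaussian sum over a lattice can only decrease under a shift.
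This fact and its proof by Poisson summation are standard in the study of lattices \cite{MR}, as are bounds on such sums in terms of Gram--Schmidt lengths \cite{GPV}.

\subsection{Outline}

Section 2 proves the lemmas used later, and Section 3 proves a lower bound common to all three theorems.
Sections 4, 5 and 6 then treat $1\times n$ tables, general torus walks and $m\times n$ tables. These three sections are independent of one another.

\section{Key Lemmas}

\subsection{The $\ell^2$ Bound and Distinguishing Statistics}

For a torus walk on $\bbZ_q^N$ and a frequency $y\in\bbZ_q^N$, let
\[
\lambda(y):=\bbE\Big[1-\cos\frac{2\pi\langle y,Y\rangle}{q}\Big].
\]
Since $Y$ is symmetric and the number of jumps up to time $t$ is Poisson with mean $t$,
\begin{equation}\label{fourier}
\bbE\,e^{2\pi\mathrm{i}\langle y,X_t\rangle/q}=e^{-t\lambda(y)}.
\end{equation}
The Cauchy--Schwarz inequality and Parseval's identity now give the $\ell^2$ bound
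\begin{equation}\label{l2}
4d(t)^2\le q^N\sum_{x}\big(\bbP(X_t=x)-q^{-N}\big)^2=\sum_{y\ne0}e^{-2t\lambda(y)}.
\end{equation}
For lower bounds we use a standard inequality \cite[Proposition 7.12]{LP}.

\begin{lemma}\label{statistic}
Let $\mu,\nu$ be probability measures on a finite set, and let $f$ be a real function with $M:=\bbE_\mu f-\bbE_\nu f\ne0$. Then
\[
\|\mu-\nu\|_{\TV}\ge\frac{M^2}{M^2+2\Var_\mu f+2\Var_\nu f}.
\]
\end{lemma}

\begin{proof}
Add a constant to $f$ so that its two means are $\pm M/2$. By Cauchy--Schwarz,
\[
M^2\le\sum|\mu-\nu|\cdot\sum f^2(\mu+\nu)=2\|\mu-\nu\|_{\TV}\big(\Var_\mu f+\Var_\nu f+M^2/2\big).\qedhere
\]
\end{proof}

\subsection{Summing over Pairwise Differences}

A \emph{weight} on a finite abelian group $G$ is a function $\psi:G\to[0,\infty)$ with $\psi(0)=0$ and $\psi(-x)=\psi(x)$. We write
\[
Z(\psi):=\sum_{x\in G\setminus\{0\}}e^{-\psi(x)},
\]
so that \eqref{l2} reads $4d(t)^2\le Z(2t\lambda)$. The basic weight on $\bbZ_q$ is
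\[
\psi_0(x):=\frac{1-\cos(2\pi x/q)}{\rho}=\frac{\sin^2(\pi x/q)}{\sin^2(\pi/q)}.
\]

\begin{lemma}\label{cycle}
For all $q\ge2$ and $\beta\ge2$, we have $Z(\beta\psi_0)\le3e^{-\beta}$.
\end{lemma}

\begin{proof}
We have $\psi_0(\pm1)=1$. For $2\le j\le q/2$, the bounds $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$ give $\psi_0(\pm j)\ge4j^2/\pi^2\ge4j/5$. Hence
\[
e^{\beta}Z(\beta\psi_0)\le2+2\sum_{j\ge2}e^{-2(4j/5-1)}=2+\frac{2e^{-6/5}}{1-e^{-8/5}}<3.\qedhere
\]
\end{proof}

Given a weight $\psi$ on $G$ and $n\ge2$, define a weight $T_n\psi$ on $G^{n-1}$ by
\[
T_n\psi(x_1,\dots,x_{n-1}):=\frac1n\sum_{1\le i<j\le n}\psi(x_i-x_j),\qquad\text{where }x_n:=0.
\]
Note that $T_n(c\psi)=c\,T_n\psi$ for $c\ge0$.

\begin{lemma}\label{key}
Let $\psi$ be a weight on a finite abelian group $G$, and let $n\ge2$ and $0<\eta\le1/12$. If
\[
Z(\psi)\le\eta/n\qquad\text{and}\qquad Z(\psi/2)\le\eta,
\]
then $Z(T_n\psi)\le36\eta$.
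\end{lemma}

\begin{proof}
Given $x\ne0$, choose an index $j\le n$ that minimizes $S_j:=\sum_{i=1}^n\psi(x_i-x_j)$, and recenter at $x_j$ by setting $z:=(x_i-x_j)_{i\le n}\in G^n$.
The map $x\mapsto z$ is injective, because $x_i=z_i-z_n$.
Let $k\ge1$ be the number of nonzero coordinates of $z$.

We bound the sum over pairs $nT_n\psi(x)$ from below in two ways.
First, it equals $\frac12\sum_iS_i$, which is at least $\frac n2S_j$.
Second, the pairs that consist of one zero and one nonzero coordinate of $z$ contribute exactly $(n-k)S_j$.
Since $S_j=\sum_i\psi(z_i)$, we obtain
\[
T_n\psi(x)\ge\Big(1-\frac{s_k}2\Big)\sum_{i=1}^n\psi(z_i),\qquad s_k:=\min\Big\{\frac{2k}n,1\Big\}.
\]
Summing over the support of $z$ and over its nonzero values gives
\begin{equation}\label{supports}
Z(T_n\psi)\le\sum_{k=1}^n\binom nk Z\big((1-s_k/2)\psi\big)^k.
\end{equation}
By convexity, $n^{s_k}\le(1-s_k)+s_kn\le3k$. So H\"older's inequality yields
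\[
Z\big((1-s_k/2)\psi\big)\le Z(\psi)^{1-s_k}Z(\psi/2)^{s_k}\le\frac{\eta\,n^{s_k}}{n}\le\frac{3k\eta}{n}.
\]
As $\binom nk\le(3n/k)^k$, the $k$th term of \eqref{supports} is at most $(9\eta)^k$.
The sum is therefore at most $9\eta/(1-9\eta)\le36\eta$.
\end{proof}

\section{Lower Bounds}

\begin{lemma}\label{lower}
Consider torus walks on $\bbZ_q^N$ with $q\ge2$ and $N\to\infty$. Let $\ell>0$ and $0\le\delta\ll1/\log N$, where both may vary along the sequence, and suppose that
\begin{equation}\label{hyp}
\lambda(e_i)\le\ell,\qquad\lambda(e_i\pm e_j)\ge2\ell(1-\delta)\qquad\text{for all }i\ne j.
\end{equation}
Then $\tmix(\varepsilon)\ge\log(\gamma N)/(2\ell)$ for all large $N$.
\end{lemma}

\begin{proof}
Let $t=\log(\gamma N)/(2\ell)$ and $f(x)=\sum_{i=1}^N\cos(2\pi x_i/q)$.
Under $U$ the summands are independent, centered and bounded by $1$, so $\bbE_Uf=0$ and $\Var_Uf\le N$.

At $x=X_t$, each summand has mean at least $e^{-t\ell}=(\gamma N)^{-1/2}$ by \eqref{fourier}. Thus $\bbE f(X_t)\ge\sqrt{N/\gamma}$.
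By the product formula for cosines, two distinct summands have covariance
\[
\frac{e^{-t\lambda(e_i+e_j)}+e^{-t\lambda(e_i-e_j)}}2-e^{-t\lambda(e_i)-t\lambda(e_j)}\le\frac{(\gamma N)^\delta-1}{\gamma N}=o(1/N).
\]
Hence $\Var f(X_t)\le N+o(N)$. For large $N$, Lemma \ref{statistic} gives
\[
d(t)\ge\frac1{1+4\gamma+o(1)}>\frac1{1+5\gamma}=\varepsilon.\qedhere
\]
\end{proof}

For the table walks the coordinates of $Y$ lie in $\{0,\pm1\}$. In that case \eqref{hyp} holds with $\ell=p\rho$ as soon as
\begin{equation}\label{sparse}
\bbP(Y_i\ne0)=p,\qquad\bbP(Y_j\ne0\mid Y_i\ne0)\le\delta\qquad\text{for all }i\ne j.
\end{equation}
Indeed, $\lambda(e_i)=p\rho$. Moreover, with probability at least $2p(1-\delta)$ exactly one of $Y_i,Y_j$ is nonzero, and then $|Y_i\pm Y_j|=1$.

\section{$1\times n$ Contingency Tables}

\subsection{Mixing Time Upper Bound}

Extend a frequency $y\in\bbZ_q^{n-1}$ by $y_n=0$. A jump at the entries $i,j$ has $\langle y,Y\rangle=\pm(y_i-y_j)$, so
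\[
\lambda(y)=\frac{\rho}{\binom n2}\sum_{i<j}\psi_0(y_i-y_j)=\frac{2\rho}{n-1}\,T_n\psi_0(y).
\]
Take $t$ and $\alpha$ as in Theorem \ref{row}(a), and let $\psi:=\log(\alpha n)\,\psi_0$. Then $2t\lambda\ge T_n\psi$.
For $n\ge\alpha$, Lemma \ref{cycle} gives
\[
Z(\psi)\le\frac3{\alpha n},\qquad Z(\psi/2)\le\frac3{\sqrt{\alpha n}}\le\frac3\alpha.
\]
Lemma \ref{key} applies with $\eta=3/\alpha=\varepsilon^2/12$. By \eqref{l2}, $4d(t)^2\le Z(T_n\psi)\le3\varepsilon^2$, which proves Theorem \ref{row}(a).

\subsection{Mixing Time Lower Bound}

Condition \eqref{sparse} holds with $p=2/n$ and $\delta=1/(n-1)$. Lemma \ref{lower} with $N=n-1$ and $\ell=2\rho/n$ gives Theorem \ref{row}(b). \qed

\section{General Torus Walks}

\subsection{Setup}\label{conditions}

Let $Y$ be as in Theorem \ref{torus}. We represent frequencies by integer vectors in $[-q/2,q/2)^n$, and we put
\[
\ell:=\frac{2\pi^2\sigma^2}{nq^2}.
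\]

\begin{definition}
The \emph{Decay Condition} holds if
\[
\sum_{\|y\|_\infty>\sqrt q/(2\pi)}e^{-2t\lambda(y)}\to0\qquad\text{for }t\ge\frac{\log n}{2\ell}.
\]
\end{definition}

\begin{definition}
Suppose that $\Gamma$ is positive definite. Let $1/a_1=(\Gamma^{-1})_{11}$. For $k\ge2$, let $1/a_k$ be the Schur complement of the leading $(k-1)\times(k-1)$ block in the leading $k\times k$ block of $\Gamma^{-1}$.
The \emph{Correlation Condition} holds with bounding function $g$ if $g$ does not depend on $n$, decreases to $0$ at infinity, and satisfies
\[
\sum_{k=1}^n(zn)^{-a_k}\le g(z)\qquad\text{for all $n$ and all }z\ge1.
\]
\end{definition}

For $y\in\bbZ^n$, the variable $u=2\pi\langle y,Y\rangle/q$ satisfies $\bbE u^2/2=\ell\,y^T\Gamma y$ and $|u|\le2\pi r\|y\|_\infty/q$.
Taking expectations in $\frac{u^2}2\big(1-\frac{u^2}{12}\big)\le1-\cos u\le\frac{u^2}2$, we find
\begin{equation}\label{taylor}
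\Big(1-\frac{\pi^2r^2\|y\|_\infty^2}{3q^2}\Big)\,\ell\,y^T\Gamma y\le\lambda(y)\le\ell\,y^T\Gamma y.
\end{equation}

\subsection{Mixing Time Upper Bound}

Take $t$ and $\alpha$ as in Theorem \ref{torus}(a), with $n$ large.
For $\|y\|_\infty\le\sqrt q/(2\pi)$, inequality \eqref{taylor} gives $2t\lambda(y)\ge\log(\alpha n)\,y^T\Gamma y$.
The Decay Condition covers the other frequencies, so \eqref{l2} gives
\[
4d(t)^2\le\Theta-1+o(1),\qquad\Theta:=\sum_{y\in\bbZ^n}(\alpha n)^{-y^T\Gamma y}.
\]
It remains to show that $\Theta\le1+4\varepsilon^2$.

The numbers $1/a_k$ are the pivots of Gaussian elimination on $\Gamma^{-1}$. That is, $\Gamma^{-1}=L\operatorname{diag}(1/a_k)L^T$ with $L$ unit lower triangular. Hence
\[
y^T\Gamma y=\sum_{k=1}^na_k(L^{-1}y)_k^2=\sum_{k=1}^na_k(y_k-b_k)^2,
\]
where $b_k$ depends only on $y_1,\dots,y_{k-1}$.
For $c>0$ and real $b$, Poisson summation gives
\[
\sum_{j\in\bbZ}e^{-c(j-b)^2}=\sqrt{\pi/c}\,\sum_{h\in\bbZ}e^{-\pi^2h^2/c}\cos(2\pi hb),
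\]
which is largest at $b=0$.
Summing over $y_n,y_{n-1},\dots,y_1$ in this order, we conclude that
\[
\Theta\le\prod_{k=1}^n\sum_{j\in\bbZ}v_k^{\,j^2},\qquad v_k:=(\alpha n)^{-a_k}.
\]
Every $z$ in the set defining $\alpha$ satisfies $3\sum_k(zn)^{-a_k}\le\log(1+4\varepsilon^2)$. By continuity in $z$, the same bound holds for $3\sum_kv_k$.
In particular $v_k\le(\log5)/3<2/3$. Since $j^2\ge3j-2$ for integers $j$,
\[
\Theta\le\prod_{k=1}^n\Big(1+\frac{2v_k}{1-v_k^3}\Big)\le\prod_{k=1}^ne^{3v_k}\le1+4\varepsilon^2.
\]
This proves Theorem \ref{torus}(a).

\subsection{Mixing Time Lower Bound}

Apply \eqref{taylor} to $y=e_i$ and $y=e_i\pm e_j$, for which $y^T\Gamma y$ equals $1$ and $2(1\pm\Gamma_{ij})$.
For large $n$ this gives \eqref{hyp} with
\[
\delta=\max_{i\ne j}|\Gamma_{ij}|+\frac{\pi^2r^2}{3q^2}\ll\frac1{\log n}.
\]
Lemma \ref{lower} with $N=n$ gives Theorem \ref{torus}(b). \qed

\section{$m\times n$ Contingency Tables}

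\subsection{Mixing Time Upper Bound}

View a frequency $y$ as a list of $m-1$ rows, each in the group $\bbZ_q^{n-1}$, and extend it by a zero $m$th row and a zero $n$th column. Then
\[
\lambda(y)=\frac{\rho}{\binom m2\binom n2}\sum_{i<i'}\sum_{j<j'}\psi_0\big((y_{ij}-y_{i'j})-(y_{ij'}-y_{i'j'})\big)=\frac{4\rho}N\,T_mT_n\psi_0(y).
\]
Take $t$ and $\alpha$ as in Theorem \ref{table}(a), and let $\psi:=\log(\alpha mn)\,\psi_0$.
The function $\log(\alpha x)/x$ decreases for $x\ge1$, so
\[
2t\lambda=\frac{mn}N\log(\alpha N)\,T_mT_n\psi_0\ge T_mT_n\psi.
\]
Put $\eta:=3\sqrt{\kappa/\alpha}$, so that $36\eta=\varepsilon^2/12$.
Assume $mn\ge\alpha$. Since $\max\{m,n\}\le\sqrt{\kappa mn}$, Lemma \ref{cycle} gives
\begin{gather*}
Z(\psi)\le\frac3{\alpha mn}\le\frac\eta{mn},\qquad
Z(\psi/2)\le\frac3{(\alpha mn)^{1/2}}\le\frac\eta{\max\{m,n\}},\\
Z(\psi/4)\le\frac3{(\alpha mn)^{1/4}}\le\eta.
\end{gather*}
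Apply Lemma \ref{key} on $\bbZ_q$, first to $\psi$ with parameter $\eta/m$ and then to $\psi/2$ with parameter $\eta$. We get
\[
Z(T_n\psi)\le\frac{36\eta}m,\qquad Z\big(\tfrac12T_n\psi\big)\le36\eta.
\]
These are the hypotheses of Lemma \ref{key} for the weight $T_n\psi$ on $\bbZ_q^{n-1}$, with $m$ in place of $n$ and with parameter $36\eta=\varepsilon^2/12$. Therefore
\[
4d(t)^2\le Z(T_mT_n\psi)\le3\varepsilon^2,
\]
which proves Theorem \ref{table}(a).

\subsection{Mixing Time Lower Bound}

A jump changes a given cell with probability $p=4/(mn)$.
Any second cell lies in another row or another column, which must also be selected for that cell to change.
So \eqref{sparse} holds with $\delta=1/(\min\{m,n\}-1)$.
Lemma \ref{lower} with $\ell=4\rho/(mn)$ gives Theorem \ref{table}(b). \qed

\begin{remark}\label{discrete}
Theorems \ref{row} and \ref{table} also hold in discrete time, with the times in parts (a) rounded up.
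In discrete time, $(1-\lambda)^t$ replaces $e^{-t\lambda}$ in \eqref{fourier}.
For real $\theta_1,\dots,\theta_n$ we have
\[
\sum_{j\ne j'}\cos(\theta_j-\theta_{j'})=\Big|\sum_je^{\mathrm{i}\theta_j}\Big|^2-n\ge-n.
\]
Applied to $2\pi y/q$, or to each difference of two of its rows, this gives $1-\lambda\ge-1/(n-1)$.
For $n\ge5$ it follows that $|1-\lambda|\le e^{-\lambda}$, because $1/4<e^{-5/4}$. So the upper bounds carry over.

For the lower bounds, take $t=\lfloor\log(\gamma N)/(2\ell)\rfloor$ in the proof of Lemma \ref{lower}.
Since $\ell\log N\to0$, each summand of $f$ has mean $(1-\ell)^t=(1+o(1))(\gamma N)^{-1/2}$.
Each product of two distinct summands has mean at most $e^{-2t\ell(1-\delta)}=(1+o(1))/(\gamma N)$.
The covariances are again at most $o(1/N)$, and $d(t)>\varepsilon$ follows as before.
\end{remark}

\end{document}
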